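\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\price}{\mathrm{price}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}
\title{How many rollouts does an objective cost?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reinforcement learning with binary rewards ascends a transform $h$ of the pass rate. We determine, for every $h$ and up to constants independent of $h$, how accurately any method can compute the gradient from $n$ verifier calls. For a class of pass-rate distributions that includes all U-shaped beta laws, the optimal error is the average of the smallest biases attainable with groups of size $0,1,\dots,\sqrt n$. Under these beta laws, the arcsine objective of GRPO costs a constant multiple of the REINFORCE objective, and the logarithm does so exactly when the first beta parameter exceeds $1/2$. For both objectives, using a common group size is polynomially wasteful.
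\end{abstract}

\section{Introduction}

The algorithms that teach language models to reason differ largely in how they weight sampled answers. \citet{davis} showed that, for binary rewards, the weights select an objective: the average over questions of a transform $h$ of the probability of a correct answer. REINFORCE selects the identity, rejection sampling approximates $\log t$, and GRPO approximates $\arcsin\sqrt t$. They also ran this correspondence backwards, which gives a way to design algorithms:
\begin{enumerate}
\item Decide which transform $h$ you want.
\item Fix the number $M$ of answers to sample per question.
\item Choose weights whose induced transform, a polynomial of degree at most $M$, is close to $h$.
\end{enumerate}
Their Bernstein weights have error $O(1/M)$ when $h$ has three continuous derivatives on $[0,1]$. But the logarithm and the arcsine are singular, and raising $M$ leaves fewer questions in each batch. How well could one possibly do?

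In this note, we answer that question for every $h$. We compare against all methods that call the verifier $n$ times, including methods that allocate calls adaptively, know the model completely, and submit answers they never sampled. Under a regularity condition on the distribution of pass rates, the best achievable error in the gradient is, up to constants,
\[
\frac1{\sqrt n}\sum_{0\le M\le\sqrt n}\big(\text{smallest bias of the design above with group size }M\big).
\]
The polynomial objectives of Davis and Recht thus govern every method, including those that use no groups at all.

After recalling the polynomial objectives, we state our results in Section~\ref{sec:claims}. We construct an optimal method in Section~\ref{sec:upper} and prove the matching lower bound in Section~\ref{sec:lower}. We then evaluate the formula for rejection sampling, log odds, and GRPO.

\section{Background: Polynomial objectives and sequential sampling}

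Fix a model $\pi_\theta$ and a parameter $\theta$. A question $x$, drawn from a corpus $Q$, consists of a prompt and a set $C(x)$ of correct answers. For $y\sim\pi_\theta(\cdot\mid x)$, write $R=1_{y\in C(x)}$ for the reward and $\xi=\nabla_\theta\log\pi_\theta(y\mid x)$ for the score. The \emph{pass rate} is $p=\EE[R\mid x]$, which we assume lies in $(0,1)$. The identities $\nabla_\theta p=\EE[R\xi\mid x]$ and $\EE[\xi\mid x]=0$ \citep{williams} give
\[
\nabla_\theta p=p(1-p)\Delta,\qquad \Delta:=\EE[\xi\mid R=1,x]-\EE[\xi\mid R=0,x].
\]
Differentiating $J_h=\EE_{x\sim Q}[h(p)]$ under the expectation, we get
\begin{equation}\label{eq:target}
\nabla J_h=\EE_{x\sim Q}[F(p)\Delta],\qquad F(t):=t(1-t)h'(t).
\end{equation}
We take \eqref{eq:target} as the definition of the vector to be estimated.

Algorithm 1 of \citet{davis} samples $M$ answers and moves along $\frac1M\sum_iZ_i\xi_i$. The weights are $Z_i=(1-R_i)a_{S_i}+R_ib_{S_i}$, where $S_i$ counts the correct answers other than the $i$th. They prove that the mean direction is $\nabla J_{h_M}$, with
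\[
h_M'(t)=\sum_{s=0}^{M-1}(b_s-a_s)\binom{M-1}{s}t^s(1-t)^{M-1-s}.
\]
The functions $F$ that Algorithm 1 realizes are therefore exactly those in
\[
\cP_M:=\{t(1-t)P(t):\ P\text{ a polynomial of degree less than }M\},\qquad \cP_0:=\{0\}.
\]

Further fixed-group objectives were designed by \citet{thram}, \citet{tajwar}, and \citet{zheng}. \citet{mohri} used best polynomial approximation to find the minimax bias of a logarithmic reward at a fixed group size. One can also let the rewards determine the group size \citep{xiong}. Sampling until the first correct answer realizes the logarithm exactly \citep{davis}, and sampling until both rewards appear realizes a variant of the log odds \citep{zhang}. These are constructions for particular objectives, and they leave open what the best method costs.

The closest statistical work treats each question as a coin of unknown bias. \citet{lee} found the optimal adaptive cost of estimating the fraction of coins whose bias exceeds $1/2$, given a gap around $1/2$. \citet{giles} combined multilevel Monte Carlo with adaptive sampling for the step function. A recent preprint on nested expectations \citep{curv} proves upper and lower bounds for adaptive estimation, and studies unbiased estimators whose cost and second moment are bounded uniformly in the coin's bias. We instead fix the distribution of pass rates. As we will see, the cost of the logarithm depends on that distribution even in its exponent.

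\section{The cost of an objective}\label{sec:claims}

Fix a probability law $\nu$ on $(0,1)$, and write $\|\cdot\|_1$ for the norm of $L^1(\nu)$. Our only assumption on the differentiable function $h$ is $\|F\|_1<\infty$. A \emph{task} is a model and a corpus whose pass rates have law $\nu$ and whose scores have Euclidean norm at most $1$. The number of parameters is arbitrary.

A \emph{method} knows $h$, $\nu$, and the model. It may draw independent questions for free and read their prompts. It learns about $C(x)$ by submitting answers of its choice to the verifier, adaptively. Let $\err_n(h)$ be the infimum of those $\epsilon$ for which some method, using at most $n$ verifier calls, returns $\hat g$ with
\[
\PP\big(\|\hat g-\nabla J_h\|\le\epsilon\big)\ge3/4\qquad\text{on every task.}
\]
We will compare this with
\[
E_M:=\min_{G\in\cP_M}\|F-G\|_1 .
\]
With the best weights, the worst-case bias of Algorithm 1 lies between $E_M$ and $2E_M$. Indeed, $\|\Delta\|\le2$ always, and Section~\ref{sec:lower} gives tasks in which $\Delta$ is any prescribed $\pm1$-valued function of $p$.

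Our regularity condition is best stated in the coordinate $\varphi=\arcsin\sqrt t$. We use $\nu$ for the law of $\varphi$ as well, and put $B(\varphi,r)=[\varphi-r,\varphi+r]\cap[0,\pi/2]$. Call $\nu$ \emph{regular} if it has a density and there are constants $K$ and $0<d<2$ with
\begin{equation}\label{eq:regular}
\nu(B(\varphi,sr))\le Ks^d\,\nu(B(\varphi,r))\qquad\text{for all }\varphi\in[0,\pi/2],\ r>0,\ s\ge1.
\end{equation}
Throughout, $\lesssim$ and $\asymp$ hide constants that depend only on $\nu$ and on any subscripts.

For the $\mathrm{Beta}(\alpha,\beta)$ law, $\nu(B(\varphi,r))\asymp r(\varphi+r)^{2\alpha-1}$ when $\varphi\le\pi/4$ and $r\le\pi/2$, and symmetrically on the other half. So \eqref{eq:regular} holds with $d=\max(1,2\alpha,2\beta)$, and the law is regular when $\alpha,\beta<1$. This U-shaped range occurs in practice: \citet{koyluoglu} fits a beta law to the pass rates of a language model and finds both parameters below one.

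Our main claim is that \emph{for every regular $\nu$, every $h$, and every $n\ge1$,}
\begin{equation}\label{eq:main}
\boxed{\ \err_n(h)\asymp\frac1{\sqrt n}\sum_{0\le M\le\sqrt n}E_M .\ }
\end{equation}

Our second claim identifies the objectives that can be targeted exactly. Consider estimators of $\nabla J_h$ that, on every task, are unbiased, make at most $c$ calls on average, and have second moment at most $v$. \emph{For regular $\nu$, such an estimator exists with $c,v<\infty$ if and only if $\sum_ME_M<\infty$. In that case}
\begin{equation}\label{eq:exact}
\inf\sqrt{cv}\ \asymp\ \sum_{M=0}^\infty E_M .
\end{equation}

Both upper bounds are attained by the following modification of Algorithm 1, which we call a \emph{rule}.
\begin{enumerate}
\item Draw a question and sample answers one at a time.
\item Using only the rewards and private randomness, stop after $N\ge0$ answers and compute a scalar $T$. We require $T=0$ unless both rewards have appeared.
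\item Return $\hat g=T(\bar\xi_1-\bar\xi_0)$, where $\bar\xi_1$ and $\bar\xi_0$ are the average scores of the correct and incorrect answers. If $T=0$, return $0$.
\end{enumerate}
The rule \emph{realizes} $G$ if $\EE[T\mid p]=G(p)$ almost surely. Define
\begin{align*}
\price(G)&:=\inf\big\{\sqrt{\EE T^2}:\ \text{the rule realizes $G$ and }\EE N\le1\big\},\\
\Psi_n(F)&:=\inf_G\big\{\|F-G\|_1+\price(G)/\sqrt n\big\},
\end{align*}
where the expectations include $p\sim\nu$. Our third claim is that rules are optimal even without regularity: \emph{for every law $\nu$ on $(0,1)$, every $h$, and every $n\ge1$,}
\begin{equation}\label{eq:general}
\tfrac18\Psi_n(F)\le\err_n(h)\le23\,\Psi_n(F).
\end{equation}

Table~\ref{tab} shows what \eqref{eq:main} says about the objectives considered by Davis and Recht. For example, at $\alpha=\beta=1/2$ the optimal exponent is $2$ for both the arcsine and the logarithm. A common group size forces exponents of at least $3$ and $4$.

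\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline
$h(t)$ & & Optimal cost & Lower bound, common group size\\
\hline
$t$ & & $\epsilon^{-2}$ & $\epsilon^{-2}$\\
$\arcsin\sqrt t$ & & $\epsilon^{-2}$ & $\epsilon^{-2-2/(1+2\alpha)+o(1)}$\\
$\log t$, $\log\frac t{1-t}$ & $\alpha>1/2$ & $\epsilon^{-2}$ & $\epsilon^{-2-1/\alpha+o(1)}$\\
 & $\alpha=1/2$ & $\epsilon^{-2}\log^2(1/\epsilon)$ & $\epsilon^{-4+o(1)}$\\
 & $\alpha<1/2$ & $\epsilon^{-1/\alpha}$ & $\epsilon^{-2-1/\alpha+o(1)}$\\
\hline
\end{tabular}
\caption{Verifier calls needed for error $\epsilon$, up to constants, when $\nu=\mathrm{Beta}(\alpha,\beta)$ and $\alpha\le\beta<1$. In the last column, the group size and weights may depend on $\epsilon$.}
\label{tab}
\end{table}

\section{What can a stopping rule achieve?}\label{sec:upper}

We first turn a rule into a method. Suppose an estimator makes at most $c$ calls on average, has bias at most $b$, and has second moment at most $v$. For $n\ge8c$, average $\lfloor n/(8c)\rfloor\ge n/(16c)$ independent copies, and give up if the budget runs out. By Markov's inequality, this happens with probability at most $1/8$. Chebyshev's inequality then gives
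\begin{equation}\label{eq:average}
\err_n(h)\le b+\sqrt{128cv/n}.
\end{equation}

Now take a rule that realizes $G$. Conditioning on all the rewards shows that $\EE[\hat g\mid x]=G(p)\Delta$, and clearly $\|\hat g\|\le2|T|$. So \eqref{eq:average} applies with $b=2\|F-G\|_1$ and $v=4\EE T^2$. This proves the upper bound in \eqref{eq:general} for $n\ge8$. For $n<8$ we return $0$. Since $\|G\|_1\le\price(G)$, the error is then at most $2\|F\|_1\le2\sqrt8\,\Psi_n(F)$.

The price has two useful properties:
\begin{equation}\label{eq:price}
\price(G)\le\sqrt{\EE N\cdot\EE T^2},\qquad \price\Big(\sum_jG_j\Big)\le\sum_j\price(G_j).
\end{equation}
The first holds for any rule realizing $G$ with $1\le\EE N<\infty$: run it with probability $1/\EE N$ and multiply $T$ by $\EE N$. For the second, take rules with $\EE N_j\le1$ and $\EE T_j^2\le w_j^2$, where $w_j>0$ and $w=\sum_jw_j<\infty$. Run rule $j$ with probability $w_j/w$ and multiply its $T_j$ by $w/w_j$. The second moment is at most $w^2$. The sum may be infinite, since $\sum_j\EE|T_j|\le w$. This randomization is the one used by \citet{rhee}.

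For the rest of the section, $\nu$ is regular. We claim that
\begin{equation}\label{eq:key}
\price(G)\lesssim m\|G\|_1\qquad\text{for all }G\in\cP_m,\ m\ge1.
\end{equation}
Let us first see why this gives the upper bounds in \eqref{eq:main} and \eqref{eq:exact}. Choose $J$ with $2^J\le\sqrt n<2^{J+1}$. Since $E_M$ is nonincreasing,
\begin{equation}\label{eq:dyadic}
\Sigma:=E_0+\sum_{j=0}^J2^jE_{2^j}\asymp\sum_{0\le M\le\sqrt n}E_M .
\end{equation}
Let $G_M\in\cP_M$ attain $E_M$. Put $D_0=G_1$ and $D_j=G_{2^j}-G_{2^{j-1}}$, so that $\|D_0\|_1\le2E_0$ and $\|D_j\|_1\le2E_{2^{j-1}}$. By \eqref{eq:price} and \eqref{eq:key}, the sum $G_{2^J}=\sum_{j\le J}D_j$ has price $\lesssim\Sigma$. Also $E_{2^J}\le2\Sigma/\sqrt n$. Hence $\Psi_n(F)\lesssim\Sigma/\sqrt n$, as required. If $\sum_ME_M<\infty$, the same argument applied to $F=\sum_{j\ge0}D_j$ gives $\price(F)\lesssim\sum_ME_M$.

To prove \eqref{eq:key}, we will realize $G$ with a group of about $m^2$ answers, where the weights are small, and abandon most groups early.

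\paragraph{Two elementary bounds.}
Splitting into dyadic shells and using \eqref{eq:regular} with $d<2$ gives
\begin{equation}\label{eq:tail}
\int\big(1+|\psi-\varphi|/r\big)^{-2}\,d\nu(\psi)\lesssim\nu(B(\varphi,r)).
\end{equation}
Next, let $t=\sin^2\varphi\in(0,1)$ and $z\in\mathbb C$, and let $\zeta$ be a solution of $\sin^2\zeta=z$ nearest to $\varphi$. Then
\begin{equation}\label{eq:angle}
|\zeta-\varphi|\le\frac{3|z-t|}{\sqrt{t(1-t)}}.
\end{equation}
Indeed, $z-t=\sin(\zeta-\varphi)\sin(\zeta+\varphi)$, and $|\sin\omega|\ge\frac2\pi\dist(\omega,\pi\mathbb Z)$ for complex $\omega$. By the choice of $\zeta$,
\[
|\zeta-\varphi|=\dist(\zeta-\varphi,\pi\mathbb Z)\le\dist(\zeta+\varphi,\pi\mathbb Z).
\]
The two distances sum to at least $\dist(2\varphi,\pi\mathbb Z)\ge2\sqrt{t(1-t)}$. So the second is at least $\sqrt{t(1-t)}$, and \eqref{eq:angle} follows from $\pi^2/4<3$.

\paragraph{An envelope for $G$.}
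We use the weighted Bernstein inequality of \citet[Theorem 4.1]{mt}. Suppose a $2\pi$-periodic weight $w$ is doubling, meaning that doubling an interval about its center multiplies its mass by at most a constant. Then every trigonometric polynomial $f$ of degree at most $k$ satisfies
\[
\int_{-\pi}^\pi|f'|w\le C_w\,k\int_{-\pi}^\pi|f|w.
\]
By \eqref{eq:regular}, the even $\pi$-periodic extension of the density of $\varphi$ is doubling.

Let $G$ be any polynomial of degree at most $m+1$. Then $\tilde G(\zeta):=G(\sin^2\zeta)$ is an even $\pi$-periodic trigonometric polynomial of degree at most $4m$. So there is a power of two $\lambda\asymp m$, with $\lambda\ge2m$, such that $\|\tilde G^{(j)}\|_1\le(\lambda/2)^j\|G\|_1$ for all $j$. Define
\[
G^*(\varphi):=\sup_{\zeta\in\mathbb C}|\tilde G(\zeta)|\,e^{-\lambda|\zeta-\varphi|}.
\]
Taylor's formula gives $G^*\le\sum_j\lambda^{-j}|\tilde G^{(j)}|$. Together with the triangle inequality, this shows
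\begin{equation}\label{eq:envelope}
\|G^*\|_1\le2\|G\|_1,\qquad G^*(\varphi)\le e^{\lambda|\varphi-\psi|}G^*(\psi).
\end{equation}

\paragraph{The weights.}
Now let $G\in\cP_m$, put $L=\lambda^2$, and expand
\[
G(t)=\sum_{s=0}^Lc_s\binom Lst^s(1-t)^{L-s}.
\]
Here $c_0=c_L=0$, because $G$ vanishes at $0$ and $1$. Bounds on such coefficients for Chebyshev polynomials appear in \citet{vinayak}. We need a local bound:
\begin{equation}\label{eq:coeff}
|c_s|\lesssim G^*(\varphi_s),\qquad\varphi_s:=\arcsin\sqrt{s/L}.
\end{equation}

To prove it, fix $0<s<L$, set $t_0=s/L$ and $v=t_0(1-t_0)$, and write $G(z)=\sum_j\gamma_j(z-t_0)^j$. By \eqref{eq:angle}, $|G(z)|\le G^*(\varphi_s)\exp(3\lambda|z-t_0|/\sqrt v)$. For $j\ge1$, Cauchy's estimate at radius $j\sqrt v/(3\lambda)$ gives
\[
|\gamma_j|\le G^*(\varphi_s)\Big(\frac{3e\lambda}{j\sqrt v}\Big)^j.
\]
Let $e_j$ be the $j$th elementary symmetric polynomial of $R_1-t_0,\dots,R_L-t_0$. The statistic $\sum_j\gamma_je_j/\binom Lj$ depends only on $\sum_iR_i$ and has mean $G(t)$ at every pass rate $t$. Bernstein coefficients are unique, so it equals $c_s$ when $\sum_iR_i=s$. In that case the numbers $R_i-t_0$ have mean zero and mean square $v$, and the AM--GM inequality yields
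\[
\Big|\sum_je_jz^j\Big|^2=\prod_{i=1}^L|1+z(R_i-t_0)|^2\le(1+v|z|^2)^L\le e^{Lv|z|^2}.
\]
Cauchy's estimate at $|z|^2=j/(Lv)$ gives $|e_j|\le(eLv/j)^{j/2}$. Since $\binom Lj\ge(L/j)^j$, we obtain
\[
|c_s|\le G^*(\varphi_s)\Big(1+\sum_{j\ge1}\big(3e^{3/2}/\sqrt j\big)^j\Big).
\]
The series converges, which proves \eqref{eq:coeff}.

\paragraph{Stopping early.}
Partition $[0,\pi/2]$ into $\lambda$ equal intervals. We build one rule for each interval $I$. Let $\varphi_I$ be its center, and let $\hat\varphi_j$ be the arcsine of the square root of the mean of the first $j$ rewards. Fix $\tau\in(1/2,1/d)$ and a large constant $A\ge2$.
\begin{enumerate}
\item After $j=1,2,4,\dots,L/2$ answers, stop with $T=0$ if
\[
|\hat\varphi_j-\varphi_I|>\rho_j:=A\lambda^{-1}(L/j)^\tau .
\]
\item Otherwise, sample all $L$ answers and let $s$ be the number correct.
\item Set $T=c_s/q_s$ if $\varphi_s\in I$, and $T=0$ if not. Here $q_s$ is the probability that a uniformly random ordering of $s$ ones and $L-s$ zeros survives step 1.
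\end{enumerate}
The correction by $q_s$ is the path-counting idea of \citet{gms}. Given their sum, the $L$ rewards are uniformly ordered whatever the pass rate. The rule therefore realizes the part of the Bernstein expansion with $\varphi_s\in I$, and these parts sum to $G$.

A sample mean of $j$ bits with mean $t$ has variance at most $t(1-t)/j$, with or without replacement. So \eqref{eq:angle} gives
\[
\EE[(\hat\varphi_j-\varphi)^2\mid p=\sin^2\varphi]\le9/j,\qquad
\EE\Big[(\hat\varphi_j-\varphi_s)^2\ \Big|\ \sum_{i\le L}R_i=s\Big]\le9/j.
\]
If $\varphi_s\in I$, then $|\varphi_s-\varphi_I|\le\rho_j/2$. The second bound and Chebyshev's inequality show that
\[
1-q_s\le36A^{-2}\sum_{j=1,2,4,\dots,L/2}(L/j)^{1-2\tau}\le1/2
\]
once $A$ is large in terms of $\tau$.

For $j\le L$ and $\rho\ge j^{-1/2}$, the first bound shows that, given $\varphi$, the event $|\hat\varphi_j-\varphi_I|\le\rho$ has probability $\lesssim(1+|\varphi-\varphi_I|/\rho)^{-2}$. By \eqref{eq:tail} and \eqref{eq:regular},
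\[
\PP(|\hat\varphi_j-\varphi_I|\le\rho)\lesssim(\lambda\rho)^d\,\nu(I).
\]
Regularity also gives $1\lesssim\lambda^d\nu(I)\le L\nu(I)$. Since $\tau d<1$, we conclude that
\[
\EE N\lesssim1+\nu(I)\sum_{j=1,2,4,\dots,L/2}j\,(L/j)^{\tau d}\lesssim L\nu(I).
\]
Taking $j=L$ and $\rho=1/\lambda$, and using \eqref{eq:envelope} and \eqref{eq:coeff}, we also get $\EE T^2\lesssim\nu(I)(\inf_IG^*)^2$. By \eqref{eq:price}, this part of $G$ has price $\lesssim\lambda\int_IG^*d\nu$. Summing over $I$ and applying \eqref{eq:envelope} proves \eqref{eq:key}.

\section{Can any other method do better?}\label{sec:lower}

We construct two tasks that have the same model and the same law of pass rates, but opposite gradients. For now, $\nu$ is arbitrary.

\paragraph{Two tasks.}
The model has one parameter. An answer is a triple $(\xi,j,l)$ with $\xi=\pm1$, $1\le j\le W$, and $l\ge1$, where $W$ is large. For every prompt,
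\[
\pi_\theta(\xi,j,l)=\frac{e^{\theta\xi}}{2\cosh\theta}\cdot\frac1W\cdot2^{-l}.
\]
We work at $\theta=0$, where the score is $\xi$. Call the answers sharing a pair $(\xi,j)$ a \emph{block}.

Given a measurable $u:(0,1)\to[-1,1]$, we generate a question as follows. Draw $t\sim\nu$ and a sign $\sigma$ with $\EE[\sigma\mid t]=u(t)$, and put
\[
p_\xi=t+\sigma\xi\,t(1-t).
\]
For each $\xi$, declare $\lfloor Wp_\xi\rfloor$ uniformly chosen blocks entirely correct. In one further uniformly chosen block, declare $l$ correct when the $l$th binary digit of the fractional part of $Wp_\xi$ is $1$. The prompt is an identifier independent of all these choices.

An answer with score $\xi$ is then correct with probability exactly $p_\xi$. So the pass rate is $t$, we have $\Delta=\sigma$, and
\[
\nabla J_h=\int Fu\,d\nu .
\]
The second task uses $-u$.

We now simplify what the method sees. Given $(t,\sigma)$ and the blocks examined so far, a new block is the partly correct one with probability $O(1/W)$, and is entirely correct with probability $p_\xi+O(n/W)$. Take $W$ large in terms of $n$. Outside an event of probability $1/16$, we can then couple the replies to an ideal experiment in which each block is entirely correct with probability $p_\xi$, independently, and is otherwise entirely incorrect.

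Observe that $p_\xi=1-(1-t)^2$ if $\sigma\xi=1$, and $p_\xi=t^2$ otherwise. The reply for a new block is thus the OR or the AND of two flips of a coin with bias $t$. Let us show the method two fresh flips at every call, and reveal $\sigma$ as soon as the question is \emph{mixed}, meaning that its flips include both values. This only helps the method, since OR and AND agree until then.

Number the questions in the order they are first queried. Suppose question $i$ ends with $k_i$ ones among $N_i$ flips, so that $\sum_iN_i\le2n$. Write
\[
u[k,N]:=\frac{\int u(t)\,t^k(1-t)^{N-k}\,d\nu}{\int t^k(1-t)^{N-k}\,d\nu}
\]
for the posterior mean of $u$, and $\PP_u$ for the law of the transcript. Once the prompts and the method's private randomness are fixed, the probability of a transcript is a product over questions, however adaptively they were queried. Therefore
\[
\frac{d\PP_u}{d\PP_0}=\prod_{i\text{ mixed}}\big(1+\sigma_iu[k_i,N_i]\big).
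\]
The Hellinger affinity of $\PP_u$ and $\PP_{-u}$ is then
\[
\EE_0\prod_{i\text{ mixed}}\sqrt{1-u[k_i,N_i]^2}\ \ge\ 1-\mathcal I(u),\qquad
\mathcal I(u):=\EE_0\sum_{i\text{ mixed}}u[k_i,N_i]^2,
\]
so their total variation distance is at most $\sqrt{2\mathcal I(u)}$.

If $\mathcal I(u)\le1/32$, the method's outputs on the two actual tasks are within $1/4+2/16<1/2$ in total variation. It cannot then find even the sign of the gradient with probability $3/4$ on both. We have shown that
\begin{equation}\label{eq:twopoint}
|u|\le1\ \text{ and }\ \mathcal I(u)\le\tfrac1{32}\quad\Longrightarrow\quad\text{the method's error is at least }\int Fu\,d\nu.
\end{equation}

\paragraph{Rules are optimal for every law.}
We can now finish \eqref{eq:general}. The argument combines the duality between two-point bounds and bias--variance tradeoffs \citep{pw} with a reduction to a single coin in the spirit of \citet{lee}.

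By \eqref{eq:price}, $\Psi_n$ is a seminorm on $L^1(\nu)$, and it is dominated by $\|\cdot\|_1$. The Hahn--Banach theorem supplies $u$ with
\[
|u|\le1,\qquad\int Fu\,d\nu=\Psi_n(F),\qquad\int Gu\,d\nu\le\price(G)/\sqrt n\quad\text{for all }G.
\]
Take any bounded stopping time $N\ge1$ for one coin with bias $t\sim\nu$, and let $k$ count the ones. Set $T=u[k,N]1_{0<k<N}$ and $G(t)=\EE[T\mid t]$. Then
\[
\EE T^2=\EE[Tu(t)]=\int Gu\,d\nu\le\sqrt{\EE N\cdot\EE T^2/n},
\]
so $\EE T^2\le\EE N/n$.

Under $\PP_0$, the signs are independent of the coins. If we fix all the randomness except the bias and flips of coin $i$, then $N_i$ is either identically zero or such a stopping time. Summing over $i$ gives $\mathcal I(u)\le\EE_0\sum_iN_i/n\le2$. Applying \eqref{eq:twopoint} to $u/8$ proves the lower bound in \eqref{eq:general}.

\paragraph{What a small group cannot see.}
From here on, $\nu$ is regular. By the Hahn--Banach theorem again, for each $M\ge0$ there is $u_M$ with
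\[
|u_M|\le1,\qquad\int Fu_M\,d\nu=E_M,\qquad\int Gu_M\,d\nu=0\quad\text{for all }G\in\cP_M.
\]
Using such dual functions in lower bounds goes back at least to \citet{lns}. By construction, $u_M$ is invisible to a mixed sequence of at most $M+1$ flips. We claim that it remains nearly invisible for about $M^2$ flips: for all integers $M,r\ge1$ and $0<k<N$,
\begin{equation}\label{eq:blind}
|u_M[k,N]|\lesssim_r(\sqrt N/M)^r.
\end{equation}

To prove this, we approximate the likelihood by an element of $\cP_M$. We may assume $M\ge\sqrt N$, since $|u_M|\le1$, and $N\ge3$, since $u_M[1,2]=0$. Put $\ell=N-2$ and $\delta=\ell^{-1/2}$, and define $\varphi_0\in[0,\pi/2]$ by $\sin^2\varphi_0=(k-1)/\ell$. Let $b(\zeta)$ be the multiple of $\sin^{2(k-1)}\zeta\,\cos^{2(N-k-1)}\zeta$ with $b(\varphi_0)=1$. This value is the maximum of $b$ on the real line.

For complex $\zeta$, consider the vectors $\mathbf a=(\sin\varphi_0,\cos\varphi_0)$ and $\mathbf z=(|\sin\zeta|,|\cos\zeta|)$. We have $|\mathbf z|^2=1+2\sinh^2(\operatorname{Im}\zeta)$. The AM--GM inequality with weights $\sin^2\varphi_0$ and $\cos^2\varphi_0$ gives
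\[
|b(\zeta)|^{1/(2\ell)}\le\langle\mathbf a,\mathbf z\rangle=1+\sinh^2(\operatorname{Im}\zeta)-\tfrac12|\mathbf a-\mathbf z|^2 .
\]
If $\psi\in[0,\pi/2]$ and $|\zeta-\psi|\le\delta$, then $\mathbf z$ is within $O(\delta)$ of $(\sin\psi,\cos\psi)$ and the $\sinh^2$ term is $O(\delta^2)$. Hence $|b(\zeta)|\lesssim\exp(-c(\psi-\varphi_0)^2/\delta^2)$ for an absolute $c>0$. Cauchy's estimate and the symmetries of $b$ now give, for all real $\psi$,
\begin{equation}\label{eq:derivs}
|b^{(r)}(\psi)|\lesssim_r\delta^{-r}\Omega(\psi)^{-4},\qquad
\Omega(\psi):=1+\dist(\psi,\pm\varphi_0+\pi\mathbb Z)/\delta .
\end{equation}

Fix a real even Schwartz function $\kappa$ whose Fourier transform $\int\kappa(z)e^{-i\omega z}dz$ equals $1$ for $|\omega|\le1/2$ and vanishes for $|\omega|\ge1$. Set
\begin{equation}\label{eq:smooth}
P(\psi)=\int b(\psi-z/M)\,\kappa(z)\,dz .
\end{equation}
Only the harmonics $\cos2j\psi$ with $2j<M$ survive, so $P$ is a polynomial in $t=\sin^2\psi$ of degree less than $M$. The kernel has integral $1$ and all its higher moments vanish. Since $1/M\le\delta$, we have $\Omega(\psi)\le(1+|z|)\Omega(\psi')$ whenever $|\psi'-\psi|\le|z|/M$. Taylor's theorem and \eqref{eq:derivs} therefore give
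\[
|b-P|\lesssim_r(M\delta)^{-r}\Omega^{-4}.
\]

Because $u_M$ annihilates $t(1-t)P$, it remains to show that
\begin{equation}\label{eq:mass}
\int t(1-t)\,\Omega^{-4}\,d\nu\lesssim\int t(1-t)\,b\,d\nu .
\end{equation}
By symmetry, assume $\varphi_0\le\pi/4$. Then $t(1-t)\le\psi^2\le(\varphi_0+\delta)^2\Omega(\psi)^2$. By \eqref{eq:tail}, the left side of \eqref{eq:mass} is $\lesssim(\varphi_0+\delta)^2\nu(B(\varphi_0,\delta))$.

For the right side, $b'(\varphi_0)=0$ and $|b''|\lesssim\delta^{-2}$. So $b\ge1/2$ on $[\varphi_0+c\delta/2,\varphi_0+c\delta]$ for a small absolute $c>0$. On this interval $t(1-t)\gtrsim(\varphi_0+\delta)^2$, and by \eqref{eq:regular} its mass is $\gtrsim\nu(B(\varphi_0,\delta))$. This proves \eqref{eq:mass}, and with it \eqref{eq:blind}.

\paragraph{Hiding a signal at every group size.}
We now add the dual functions across scales. With $J$ as in \eqref{eq:dyadic} and a small $c>0$, take
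\[
u=\frac c{\sqrt n}\Big(u_0+\sum_{j=0}^J2^ju_{2^j}\Big).
\]
Then $|u|\le2c$, and every scale contributes to the gradient: $\int Fu\,d\nu=c\Sigma/\sqrt n$. In contrast, the posterior mean after $N$ flips is controlled by the single scale $2^j\approx\sqrt N$. Indeed, \eqref{eq:blind} with $r=2$ gives, for $0<k<N$,
\[
|u[k,N]|\lesssim\frac c{\sqrt n}\Big(1+\sum_{j\ge0}2^j\min(1,N/4^j)\Big)\lesssim c\sqrt{N/n}.
\]
Since $\sum_iN_i\le2n$, we get $\mathcal I(u)\lesssim c^2$ for every method. For small enough $c$, \eqref{eq:twopoint} yields $\err_n(h)\ge c\Sigma/\sqrt n$. This completes the proof of \eqref{eq:main}.

It also completes \eqref{eq:exact}. Given an unbiased estimator with cost $c$ and second moment $v$, \eqref{eq:average} and \eqref{eq:main} imply $\sum_{M\le\sqrt n}E_M\lesssim\sqrt{cv}$ for all large $n$. Now let $n\to\infty$.

\paragraph{A common group size.}
Finally, suppose a method makes at most $M$ calls on each of at most $n/M$ questions, where $1\le M\le n$. This includes Algorithm 1 with any weights, averaged over a batch. We claim that, for every $\eta>0$, its error is
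\begin{equation}\label{eq:fixed}
\gtrsim_\eta\ \max\big\{E_0\sqrt{M/n},\ E_m\big\},\qquad m=\lceil n^\eta\sqrt M\rceil .
\end{equation}
For the first term, apply \eqref{eq:twopoint} to $u_0\sqrt{M/(32n)}$. For the second, use $N_i\le2M$ and \eqref{eq:blind} with $r\ge1/(2\eta)$ to get $\mathcal I(u_m)\lesssim_\eta1$, and apply \eqref{eq:twopoint} to a small multiple of $u_m$.

In particular, suppose $E_M\asymp M^{-\gamma}$ with $\gamma>0$. Minimizing \eqref{eq:fixed} over $M$ shows that a common group size needs at least $\epsilon^{-2-2/\gamma+o(1)}$ calls to reach error $\epsilon$. By \eqref{eq:main}, the optimal number is of order
\begin{equation}\label{eq:rates}
\epsilon^{-2}\ \text{ if }\gamma>1,\qquad
\epsilon^{-2}\log^2(1/\epsilon)\ \text{ if }\gamma=1,\qquad
\epsilon^{-2/\gamma}\ \text{ if }\gamma<1.
\end{equation}
For REINFORCE, $E_M=0$ when $M\ge1$, which gives the first row of Table~\ref{tab}. The next two sections compute $\gamma$ for the other rows, with $\nu=\mathrm{Beta}(\alpha,\beta)$ and $\alpha,\beta<1$.

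\section{Rejection sampling and log odds}

For $h(t)=\log t$ we have $F(t)=1-t$. Although this is a polynomial, it lies in no $\cP_M$, because it does not vanish at $0$. We claim that
\[
E_M\asymp M^{-2\alpha}.
\]
For the upper bound, use the Fej\'er polynomial
\[
\Phi_M(t)=\Big(\frac{\sin M\varphi}{M\sin\varphi}\Big)^2,\qquad t=\sin^2\varphi .
\]
It has degree $M-1$ in $t$, with $\Phi_M(0)=1$ and $0\le\Phi_M\lesssim(1+M\varphi)^{-2}$. So $(1-t)(1-\Phi_M)\in\cP_M$, and \eqref{eq:tail} gives $E_M\le\|\Phi_M\|_1\lesssim M^{-2\alpha}$.

For the lower bound, take $G\in\cP_M$. Then $H=F-G$ is a polynomial of degree at most $M+1$ with $H(0)=1$. Hence $H^*\ge1/e$ on $B(0,1/\lambda)$, and \eqref{eq:envelope} gives $\|H\|_1\gtrsim M^{-2\alpha}$.

For log odds, $F=1=(1-t)+t$. The same arguments at both endpoints give $E_M\asymp M^{-2\min(\alpha,\beta)}$.

By \eqref{eq:exact}, the logarithm has an unbiased gradient estimator with finite mean cost and finite second moment if and only if $\alpha>1/2$. Sampling until the first correct answer never qualifies, since its mean cost $\EE[1/p]$ is infinite for all these laws. When $\alpha>1/2$, a small change repairs it. Cap the number of attempts at random, so that attempt $j$ is allowed with probability $j^{-1/2}$. If the first correct answer comes at attempt $j$, return $\sqrt j$ times its score, and if none comes, return $0$. The mean is $\nabla_\theta\log p$, and both the cost and the second moment are $\lesssim\sum_jj^{-1/2-\alpha}$. When $\alpha\le1/2$, no repair is possible.

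Would random group sizes be enough, as in standard multilevel Monte Carlo? For the logarithm, they would not. Suppose the $N_i$ are chosen before any reply is seen, and take $u=1_{t\le\delta}$. Jensen's inequality gives
\[
\mathcal I(u)\le\sum_i\PP_0(t_i\le\delta\text{ and }i\text{ is mixed})\lesssim n\delta^{1+\alpha},
\]
while $\int Fu\,d\nu\asymp\delta^\alpha$. By \eqref{eq:twopoint}, such a method needs $\gtrsim\epsilon^{-1-1/\alpha}$ calls. This exceeds \eqref{eq:rates} by a power of $1/\epsilon$ for every $\alpha<1$.

\section{GRPO}

The idealized objective of GRPO \citep{shao} is $h(t)=\arcsin\sqrt t$, up to scale. Here $F=\frac14|\sin2\varphi|$. By symmetry we may assume $\alpha\le\beta$, and we claim that
\[
E_M\asymp M^{-1-2\alpha}.
\]

For the upper bound, let $M\ge4$ and apply the smoothing \eqref{eq:smooth} to $\frac14|\sin2\varphi|$. This produces a polynomial $P(t)$ of degree less than $M$. The smoothing leaves $\frac14\sin2\varphi$ unchanged, and the difference between these two functions of $\varphi$ is $1$-Lipschitz and vanishes on $[0,\pi/2]$. So at a point of $[0,\pi/2]$ at distance $\rho$ from the nearer endpoint,
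\[
|P-F|\le\frac1M\int_{|z|>M\rho}|z\kappa(z)|\,dz\lesssim\frac1M(1+M\rho)^{-2}.
\]
In particular, $P$ is $O(1/M)$ at $t=0$ and $t=1$. Subtracting $P(0)(1-t)\Phi_M(t)+P(1)\,t\,\Phi_M(1-t)$ from $P$ gives an element of $\cP_M$. By \eqref{eq:tail}, its distance from $F$ is $\lesssim M^{-1-2\alpha}$.

For the lower bound, recall the best approximations $G_M$ and their differences $D_j$ from Section~\ref{sec:upper}. The upper bound gives $\|D_j\|_1\lesssim2^{-j(1+2\alpha)}$, so \eqref{eq:envelope} gives $D_j^*(0)\lesssim2^{-j}$. Thus $|\tilde D_j(\zeta)|\lesssim2^{-j}$ on the disc $|\zeta|\le2^{-j}$. Since $\tilde D_j$ vanishes to second order at $0$, the Schwarz lemma improves this to $|\tilde D_j(\zeta)|\lesssim2^j|\zeta|^2$. Summing over $j$, we find that when $M$ is a power of two,
\[
|\tilde G_M(\varphi)|\lesssim M\varphi^2\qquad\text{for }0\le\varphi\le1/M .
\]
On the other hand, $F\ge\varphi/\pi$ on $[0,\pi/4]$. For a small constant $c$, it follows that $|F-G_M|\gtrsim1/M$ when $c/(2M)\le\varphi\le c/M$. This interval has mass $\asymp M^{-2\alpha}$. The claim follows for powers of two, and for all $M$ by monotonicity.

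The exponent $1+2\alpha$ always exceeds $1$. So under every U-shaped beta law, the arcsine objective has an exactly unbiased gradient estimator with finite mean cost and finite second moment.

\section{What should we take from this?}

Davis and Recht saw no general reason to favor one rescaling over another, and our results do not say which one trains the best model. They do show that the rescalings have different costs, and that the cost can be read off from polynomial approximation. If the fraction of questions with pass rate below $\delta$ is $\delta^{1/4}$ up to constants, as under $\mathrm{Beta}(1/4,1/4)$, then the arcsine gradient takes $\epsilon^{-2}$ calls and the logarithmic gradient takes $\epsilon^{-4}$. No sampler closes that gap. By \eqref{eq:general}, off-policy answers and allocation across questions improve the worst-case error by at most an absolute constant over stopping each question separately.

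Our rules are tuned to $\nu$, but an upper envelope for the true law is enough. The bias bound, the cost, and the second moment are all integrals of nonnegative functions of the pass rate. If the true law is at most $\Lambda\nu$, each grows by a factor of at most $\Lambda$. We have not tried to make the constants practical.

Some condition like \eqref{eq:regular} is needed for the closed formula, and $d>2$ cannot be allowed. Take $\nu=\mathrm{Beta}(\alpha,\alpha)$ with $\alpha>1$, so that $d=2\alpha$. Let $F=m^2t(1-t)\Phi_m(t)^r$ for a fixed integer $r>\alpha+1$. Then $F\in\cP_{rm}$ and $\|F\|_1\asymp\|F\|_2^2\asymp m^{-2\alpha}$, where $\|\cdot\|_2$ is the norm of $L^2(\nu)$. Hence $\sum_ME_M\lesssim m^{1-2\alpha}$. For large $n$, the function $u=F/(\sqrt n\|F\|_2)$ is bounded by $1$. Since $\|G\|_2\le\price(G)$, pairing $F=(F-G)+G$ with $u$ gives $\Psi_n(F)\ge\|F\|_2/\sqrt n$. By \eqref{eq:general}, the two sides of \eqref{eq:main} then differ by a factor $\gtrsim m^{\alpha-1}$, which is unbounded. We have not settled the case $d=2$.

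Finally, all our bounds concern one gradient at one parameter value. A training run can reuse rollouts, and its pass rates change as it proceeds. Whether the cost of a whole run obeys a similar formula remains open.

\end{document}
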